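# Instrumental Variable Estimation of Survival Effects When the Unmeasured Confounder Also Drives Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) analyses of survival outcomes allow treatment to depend on an unmeasured confounder, yet they usually require censoring to be ignorable given measured variables. We show that one continuous instrument can correct both treatment selection and dependent censoring. Suppose censoring is ignorable given the covariates and the subject's latent threshold for taking treatment. Then the local average treatment effect on survival is nonparametrically identified, in discrete or continuous time. We derive its efficient influence function and a doubly robust estimator.

Our main result is the minimax rate. Let there be $d$ covariates, let the latent failure hazard and censoring curve have Hölder smoothness $\alpha$ and $\beta$, and let the instrument density be known or sufficiently well estimated. The minimax exponent is
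$$\min\Big\{\frac12,\ \frac{\alpha+\beta}{2+2\max(\alpha,\beta)},\ \frac{2(\alpha+\beta)}{2(\alpha+\beta)+d+5},\ \frac{\alpha+\beta}{d+3}\Big\}.$$
In particular, root-$n$ estimation is possible if and only if $\min(\alpha,\beta)\ge1$ and $\alpha+\beta\ge(d+5)/2$.

## 1 Introduction

An investigator turns to an instrument because something unrecorded, such as frailty, affects both treatment and prognosis. Frail patients may also leave the study at different rates. The reason for using an IV is thus also a reason to doubt that censoring is ignorable given the recorded data.

Most IV methods for survival outcomes assume that it is. Examples include additive hazards methods (Li et al., 2015; Tchetgen Tchetgen et al., 2015) and nonparametric methods (Frandsen, 2015; Acerenza et al., 2023). Lee, Kennedy and Mitra (2020) gave doubly robust estimators under two alternative assumptions: independent censoring, and independence of the failure time and the censoring indicator. Under the second they also treated continuous instruments. Both assumptions condition on observed variables only. When the confounder affects censoring, the resulting estimand can be nonzero although treatment affects neither failure nor censoring (Section 5).

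Methods that allow dependent censoring have needed further structure. Crommen et al. (2024, 2025) combine an instrument with parametric models for the dependence and the censoring time. Tedesco (2026) uses an Archimedean copula and an excluded covariate, and Ying (2024) uses proxy variables. Blanco et al. (2020) and Bartalotti et al. (2023) obtain bounds.

Closest to our setting, Frangakis and Rubin (1999) introduced *latent ignorability* for a binary instrument: censoring is ignorable within compliance classes. This leaves no room for confounding of censoring among compliers. With a continuous instrument the classes form a continuum, indexed by the instrument value at which a subject switches treatment. Local IV methods recover outcome distributions within these classes by differentiation (Heckman and Vytlacil, 1999; Carneiro and Lee, 2009; Kennedy et al., 2019; Zeng et al., 2025).

We combine these two ideas. Identification is then short, and the difficulty lies in estimation. The effect is no longer a Wald ratio. It is an integral of product-limit transforms of derivatives of conditional distributions. To our knowledge, neither efficiency theory nor minimax theory has been developed for it. When measured covariates suffice, the root-$n$ threshold for a mean with missing outcomes is $\alpha+\beta=d/2$ (Robins et al., 2008, 2009; Liu et al., 2017). We find that the latent confounder raises this threshold as much as five measured covariates would. It also limits how far smoothness of one nuisance function can compensate for roughness of the other.

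Section 2 gives the assumptions and identification. Section 3 constructs two estimators, and Section 4 states their properties and the matching lower bound. Section 5 computes the bias that results from conditioning on observed variables only. All proofs are in the Supporting Information.

## 2 Setting

### 2.1 Notation and data structure

We observe $n$ independent copies of $O=(X,Z,A,Y)\sim\mathbb P$. Here $X$ is a covariate vector, $Z\in[0,1]$ is an instrument with conditional density $\delta(z\mid x)$, and $A\in\{0,1\}$ is the treatment. The follow-up record is $Y=(\tilde T,R)$, where $\tilde T=\min(T,C)$ and $R=\mathbb I(T\le C)$ for a failure time $T\in(0,\infty]$ and a censoring time $C\in[0,\infty]$. Time may be discrete, continuous or mixed.

For $y=(\tilde t,r)$ put $N_y(s)=r\,\mathbb I(\tilde t\le s)$. We fix a horizon $t>0$, and time integrals run over $(0,t]$ unless stated otherwise. Superscripts denote potential outcomes, and $\mathbb P_n$ is the empirical measure.

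### 2.2 Causal estimand

Fix $\kappa\in(0,1/2)$ and let
$$Z_+=Z+\kappa\,\mathbb I(Z+\kappa<1),\qquad Z_-=Z-\kappa\,\mathbb I(Z-\kappa>0).$$
We study the estimand of Lee et al. (2020), which builds on Mauro et al. (2018):
$$\psi=\mathbb E\{\mathbb I(T^1>t)-\mathbb I(T^0>t)\mid A^{Z_+}>A^{Z_-}\}.$$
It is the effect on survival among subjects whose treatment would change if the instrument moved from $Z_-$ to $Z_+$.

### 2.3 Identification

- **(A1) Consistency and exclusion.** $A=A^Z$ and $(T,C)=(T^A,C^A)$.
- **(A2) Monotonicity.** $A^z=\mathbb I(V\le z)$ for an unobserved $V\in[-\infty,\infty]$. On $(0,1]$, the law of $V$ given $X=x$ has a density $p(v\mid x)$.
- **(A3) Ignorable instrument.** $Z\perp(V,T^0,T^1,C^0,C^1)\mid X$.
- **(A4) Latent ignorable censoring.** $T^a\perp C^a\mid V,X$ on $\{0<V\le1\}$, for $a=0,1$.

The threshold form (A2) is the usual expression of monotonicity (Vytlacil, 2002). Write $u=(v,x)$ with $v\in[0,1]$, and let $\partial$ denote differentiation in the first coordinate. Given $(V,X)=u$, let $H_a(\cdot\mid u)$ be the law of $Y^a$. Let $S_a(s\mid u)$ and $\Lambda_a(s\mid u)$ be the survival function and cumulative hazard of $T^a$, and let $G_a(s\mid u)=\mathbb P(C^a\ge s\mid u)$.

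- **(A5) Positivity.** For some $\epsilon>0$, $\delta$ and $p$ take values in $[\epsilon,1/\epsilon]$, and $S_a(t\mid u),G_a(t\mid u)\ge\epsilon$.

To interpret (A4), suppose an unmeasured frailty $U$ leads to treatment when it lies below a cutoff that increases strictly with the instrument. If $T^a\perp C^a\mid U,X$, then (A4) holds however $U$ affects the two times. Nothing is assumed about censoring among always-takers or never-takers. These assumptions and those of Lee et al. are not nested, because they let $Z$ affect censoring directly and (A1) does not.

Define the observable quantities
$$m_a(dy\mid z,x)=\mathbb P(A=a,Y\in dy\mid Z=z,X=x),\qquad w(v,x)=\mathbb P(Z_-<v\le Z_+\mid X=x).$$

**Lemma 1 (Identification).** *Under (A1)–(A5), $\partial m_a(\cdot\mid u)=(2a-1)\,p(v\mid x)H_a(\cdot\mid u)$ for almost every $u$, and*
$$S_a(t\mid u)=\prod_{s\in(0,t]}\Big\{1-\frac{\partial m_a(\tilde T\in ds,\ R=1\mid u)}{\partial m_a(\tilde T\ge s\mid u)}\Big\},$$
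*where $\prod$ is the product integral. Moreover $\psi=(\theta_1-\theta_0)/\theta_\bullet$, with*
$$\theta_a=\mathbb E\int_0^1 S_a(t\mid v,X)\,w(v,X)\,p(v\mid X)\,dv,\qquad \theta_\bullet=\mathbb E\int_0^1 w(v,X)\,p(v\mid X)\,dv .$$

**Remark 1 (Nonignorable censoring).** The latent version of the other assumption of Lee et al. is $R^a\perp T^a\mid V,X$. It reduces to (A4) by recoding. Replace $C$ by $2tR$, and replace $T$ by $t$ if $T\le t$ and by $2t$ otherwise. The recoded record is observable. All results below therefore apply to it, with hazard $\mathbb P(T^a\le t\mid u)$ at time $t$ and with $G_a=\mathbb P(R^a=1\mid u)$. The lower bound of Theorem 4 is proved within this case.

## 3 Proposed Nonparametric Estimators

Nuisance estimates are computed from an independent sample and treated as fixed. We require that $\hat\delta$ be a conditional density with values in $[\epsilon,1/\epsilon]$ and that $\hat m_a(\cdot\mid u)$ be a subprobability kernel. The weight $\hat w$ is computed from $\hat\delta$. Estimates of $\psi$ are truncated to $[-1,1]$.

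### 3.1 Estimator based on the efficient influence function

Call $\chi(u,y)$ *admissible* if it is bounded and uniformly Lipschitz in $v$, and fix a bounded Borel version of $\partial\chi$. Put $\langle\chi,m\rangle(u)=\int\chi(u,y)\,m(dy\mid u)$. The latent moment
$$L_a(\chi)=\mathbb E\{\chi(V,X,Y^a)\,\mathbb I(Z_-<V\le Z_+)\}$$
is the mean of the observable variable
$$
\begin{aligned}
\ell_a(\chi)=(2a-1)\Big[&\langle\chi,m_a\rangle(Z_+,X)-\langle\chi,m_a\rangle(Z_-,X)-\int_{Z_-}^{Z_+}\langle\partial\chi,m_a\rangle(v,X)\,dv\\
&-\frac{\mathbb I(A=a)\,\partial(w\chi)(Z,X,Y)-\langle\partial(w\chi),m_a\rangle(Z,X)}{\delta(Z\mid X)}\Big].
\end{aligned}\tag{1}
$$
This follows by integration by parts, as for average derivatives (Newey and Stoker, 1993). We write $\hat\ell_a$ for (1) evaluated at $(\hat\delta,\hat w,\hat m_a)$.

We apply (1) to the augmented inverse probability of censoring weighted outcome (Robins and Rotnitzky, 1992), formed within a latent class:
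$$g_a(u,y)=S_a(t\mid u)\Big[1-\int\frac{dN_y(s)-\mathbb I(\tilde t\ge s)\,d\Lambda_a(s\mid u)}{S_a(s\mid u)\,G_a(s\mid u)}\Big].\tag{2}$$

**Theorem 1 (Influence function).** *Assume (A1)–(A5) and that $g_0,g_1$ are admissible. Then*
$$\mathrm{IF}=\{\ell_1(g_1)-\ell_0(g_0)-\psi\,\ell_1(1)\}/\theta_\bullet$$
*is an influence function of $\psi$. It is the efficient one if, for each $a$ and $x$, the laws of $Y^a$ given $(V,X)=(v,x)$ have the same null sets for all $v\in[-\infty,\infty]$.*

Let $\hat g_a$ be (2) evaluated at estimates $(\hat\Lambda_a,\hat G_a)$ and the survival function $\hat S_a$ of $\hat\Lambda_a$. Our first estimator is
$$\hat\psi_{\rm IF}=\mathbb P_n\{\hat\ell_1(\hat g_1)-\hat\ell_0(\hat g_0)\}\big/\mathbb P_n\hat\ell_1(1).$$

### 3.2 Higher-order estimator

For $\alpha>0$, let $\|f\|_{C^\alpha}$ be the maximum of the sup norms of the derivatives of $f$ up to order $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of highest order. Fix $\epsilon\le1/4$ and $B\ge1$. The model $\mathcal P(\alpha,\beta)$ consists of the laws that satisfy (A1)–(A5) and two further conditions.

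- **(C1)** $X\in[0,1]^d$ has a density with values in $[\epsilon,1/\epsilon]$. We allow $d=0$.
- **(C2)** $d\Lambda_a(s\mid u)=\lambda_a(s\mid u)\varrho(ds)$ for some unknown probability measure $\varrho$ on $(0,t]$. For all $s\le t$, $\|\lambda_a(s\mid\cdot)\|_{C^\alpha}\le B$ and $\|G_a(s\mid\cdot)\|_{C^\beta}\le B$.

No smoothness is imposed in time, on the density of $X$, or on the density of $V$. The following estimator needs no preliminary estimate of $\Lambda_a$ or $G_a$. Fix $a$ and put $D=d+1$.

**Step 1: local moments.** Let $1/h$ be an integer. For each grid point $q\in\{0,h,\dots,1\}^D$ define
$$\phi_q(u)=\prod_{i=1}^D(1-|u_i-q_i|/h)_+,\qquad \tau_q=h^D\{h+\min(q_1,1-q_1)\}.$$
The $\phi_q$ sum to one. Let $b_q(u)$ be the vector of monomials in $(u-q)/h$ of degree at most $\lceil\alpha\vee\beta\rceil$, with first entry 1, and let $e$ be the first unit vector. Put
$$\chi_q(u,y)=\tau_q^{-1}\phi_q(u)\,b_q(u)b_q(u)^\top\big(\mathbb I(\tilde t\ge\cdot),\ dN_y\big).$$
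This is a pair: a matrix function on $[0,t]$ and a matrix measure on $(0,t]$. Applying $L_a$ and $\hat\ell_a$ entrywise gives
$$M_q=(\Gamma_q,F_q)=L_a(\chi_q),\qquad \hat M_q(O)=\hat\ell_a(\chi_q).$$

**Step 2: a matrix product-limit formula.** For such a pair $M=(\Gamma,F)$, define
$$\Psi(M)=e^\top\Gamma(0)\prod_{s\in(0,t]}\{I-\Gamma(s)^{-1}F(ds)\}\,e,\tag{3}$$
with factors ordered by increasing time. This is sequential regression (Bang and Robins, 2005) on local polynomials in $(V,X)$, written through moments that can be estimated without observing $V$.

**Step 3: removing the nonlinearity bias.** Lemma S3 shows that the eigenvalues of $\Gamma_q(s)$ lie in a known interval $[c_1,c_2]\subset(0,\infty)$. Expand $\Psi$ around the fixed point $M^\circ=(c_2I,0)$:
$$\Psi(M)=\sum_{j\ge0}\mathcal A_j[M-M^\circ,\dots,M-M^\circ],$$
where $\mathcal A_j$ is symmetric and $j$-linear. Let $\Psi_J$ be the sum over $j\le J$, and let $\mathbb U_n$ denote the average over tuples of distinct observations. Define
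$$\hat\theta_a=\sum_q\tau_q\sum_{j=0}^J\mathbb U_n\mathcal A_j[\hat M_q(O_1)-M^\circ,\dots,\hat M_q(O_j)-M^\circ],\qquad \hat\psi_{\rm HO}=\frac{\hat\theta_1-\hat\theta_0}{\mathbb P_n\hat\ell_1(1)}.$$

Unbiased estimation of an approximating polynomial appears in Lepski et al. (1999). Expansions of inverse Gram matrices in U-statistics appear in Robins et al. (2008), Liu et al. (2017) and Kong and Valiant (2018).

## 4 Asymptotic Properties of Estimators

At each $u$, measure errors in $m_a$ and $\Lambda_a$ by total variation, and errors in $G_a$ by the supremum over $s\le t$. Let $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the $L_2(dv\,d\mathbb P_X)$ and sup norms of the resulting functions of $u$.

**Theorem 2 (Double robustness).** *Assume (A1)–(A5). Suppose $\hat S_a(t\mid u),\hat G_a(t\mid u)\ge\epsilon$, and that the $\hat g_a$ are admissible with bounded Lipschitz constants. Put*
$$\mathcal R_n=\sum_{a=0}^1\big(\|\hat\delta-\delta\|\,\|\hat m_a-m_a\|+\|\hat G_a-G_a\|\,\|\hat\Lambda_a-\Lambda_a\|\big).$$
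*Then $\hat\psi_{\rm IF}-\psi=O_{\mathbb P}(n^{-1/2}+\mathcal R_n)$.*

*Suppose also that $\mathcal R_n=o(n^{-1/2})$, that the $g_a$ are admissible, and that $\hat\ell_a(\hat g_a)\to\ell_a(g_a)$ and $\hat\ell_1(1)\to\ell_1(1)$ in $L_2(\mathbb P)$. Then $\hat\psi_{\rm IF}-\psi=\mathbb P_n\mathrm{IF}+o_{\mathbb P}(n^{-1/2})$.*

The latent nuisance functions are obtained by differentiation, so the product condition is demanding. Suppose $\alpha=\beta$ and both are estimated at the usual rate for a derivative, $n^{-\alpha/(2\alpha+d+3)}$. The condition then requires $\alpha>(d+3)/2$. The higher-order estimator needs only $\alpha>(d+5)/4$. Define
$$r_1=\frac{\alpha+\beta}{2+2(\alpha\vee\beta)},\qquad r_2=\frac{2(\alpha+\beta)}{2(\alpha+\beta)+d+5},\qquad r_3=\frac{\alpha+\beta}{d+3},$$
and let $e_n=\|\hat\delta-\delta\|_\infty\max_a\|\hat m_a-m_a\|_\infty$. If $\delta$ is known, then $e_n=0$ for any $\hat m_a$, including $\hat m_a=0$.

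**Theorem 3 (Upper bound and efficiency).** *Suppose $e_n\lesssim n^{-1/2}$. There are constants $C_1,C_2$ such that the following holds with $J=\lceil C_1\log n\rceil$ and $h=1/\lfloor1/h_0\rfloor$, where*
$$h_0^{\alpha+\beta}=\max\{n^{-r_1},\ n^{-r_2},\ (C_2\log n/n)^{r_3}\}.$$

*(i) Uniformly over $\mathcal P(\alpha,\beta)$,*
$$\{\mathbb E(\hat\psi_{\rm HO}-\psi)^2\}^{1/2}\lesssim n^{-1/2}+n^{-r_1}+n^{-r_2}+(\log n/n)^{r_3}.$$

*(ii) Suppose $\alpha\wedge\beta>1$, $\alpha+\beta>(d+5)/2$ and $e_n=o(n^{-1/2})$. If $\hat\ell_a(g_a)\to\ell_a(g_a)$ and $\hat\ell_1(1)\to\ell_1(1)$ in $L_2(\mathbb P)$, then $\hat\psi_{\rm HO}-\psi=\mathbb P_n\mathrm{IF}+o_{\mathbb P}(n^{-1/2})$.*

The last condition holds whenever $\|\hat\delta-\delta\|$ and $\|\hat m_a-m_a\|$ tend to zero.

**Theorem 4 (Lower bound).** *For all $\alpha,\beta>0$ and $d\ge0$, there is a constant $C$ such that, for large $n$,*
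$$\inf_{\hat\psi}\sup_{\mathcal P(\alpha,\beta)}\mathbb E|\hat\psi-\psi|\gtrsim n^{-1/2}+n^{-r_1}+n^{-r_2}+n^{-r_3}\exp(-C\sqrt{\log n}).$$
*This holds even if $(Z,X)$ is known to be uniform.*

**Corollary 1 (Minimax rate).** *Let $\delta$ be known and put $r=\min(1/2,r_1,r_2,r_3)$. The minimax risk is $n^{-r+o(1)}$, and it has exact order $n^{-r}$ when $\alpha+\beta>(d+1)/2$. It is $O(n^{-1/2})$ if and only if $\alpha\wedge\beta\ge1$ and $\alpha+\beta\ge(d+5)/2$.*

The corollary follows by comparing exponents. We have $r_1\ge1/2$ exactly when $\alpha\wedge\beta\ge1$, and $r_2\ge1/2$ exactly when $\alpha+\beta\ge(d+5)/2$. Also $r_3>r_2$ exactly when $\alpha+\beta>(d+1)/2$. All four regimes occur:

| Region | $r$ |
|---|---|
| $\alpha\wedge\beta\ge1$ and $\alpha+\beta\ge(d+5)/2$ | $1/2$ |
| $\alpha\wedge\beta\le1$ and $\lvert\alpha-\beta\rvert\ge(d+1)/2$ | $r_1$ |
| $\lvert\alpha-\beta\rvert\le(d+1)/2\le\alpha+\beta\le(d+5)/2$ | $r_2$ |
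| $\alpha+\beta\le(d+1)/2$ | $r_3$ |

The exponent $r_1$ arises because the influence function contains derivatives of both latent nuisance functions. If one has smoothness below 1, no finite smoothness of the other restores the root-$n$ rate. The exponent $r_2$ comes from the second-order term. For $d=0$ and $\alpha=\beta$ it equals the classical exponent for integral functionals of a density derivative (Bickel and Ritov, 1988; Birgé and Massart, 1995). The exponent $r_3$ arises because the local strength of the instrument, $p(v\mid x)$, cannot be learned at scales below $n^{-1/(d+3)}$.

## 5 Comparison of Censoring Assumptions

Consider the setting of Remark 1. Given $(Z,X)=u$, let
$$\pi_a=\mathbb P(A=a),\qquad\bar\omega_a=\mathbb P(R=1\mid A=a),\qquad\bar\mu_a=\mathbb P(T>t\mid A=a,R=1).$$
These are the nuisance functions of Lee et al. (2020). With $\bar S=\sum_a\pi_a\bar\mu_a$, their identifying formula is
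$$\psi^{\rm obs}=\mathbb E\{\bar S(Z_+,X)-\bar S(Z_-,X)\}/\theta_\bullet .$$

**Proposition 1.** *In the setting of Remark 1,*
$$\psi^{\rm obs}-\psi=\frac1{\theta_\bullet}\sum_{a=0}^1\mathbb E\int_0^1 w\,\frac{\pi_a^2\,(\partial\bar\mu_a)(\partial\bar\omega_a)}{\partial(\pi_a\bar\omega_a)}\,dv .$$

The two formulas therefore agree if, within each treatment group, either the censoring rate or the complete-case survival is constant in the instrument.

For an example in which they differ, let $Z$ and $V$ be independent and uniform on $[0,1]$, with no covariates and $\kappa=1/4$. Given $V=v$, let $T\in\{t,2t\}$ and $C\in\{0,2t\}$ be independent, each equal to $2t$ with probability $v$. Treatment affects neither time, so $\psi=0$. Lemma 1 recovers this value, because its proof needs only pointwise positivity. However,
$$\bar S(z)=z\cdot\frac{2z}{3}+(1-z)\cdot\frac{2(1-z^3)}{3(1-z^2)}=\frac{2(1+z^2)}{3(1+z)},$$
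and hence
$$\psi^{\rm obs}=\frac23\Big(1-\frac{32}3\log\frac{35}{32}\Big)\approx0.029 .$$
All censoring here precedes all failures, so Kaplan–Meier curves within levels of $(Z,A)$ give the same spurious benefit of 2.9 percentage points.

## 6 Discussion

A continuous instrument identifies survival effects when the variable behind treatment selection also drives censoring. Double robustness and efficient inference remain available, and Corollary 1 gives the exact smoothness needed for the root-$n$ rate. Continuity of the instrument matters. If $Z$ has finitely many levels, perturbations like those of Section S3, placed between two levels, change the complier effect without changing the law of the data.

The results have several limits. Assumption (A4) does not cover dependence between failure and censoring that remains after conditioning on $(V,X)$. The upper bound needs a known instrument density or a product-rate condition. The higher-order estimator uses the constants of the model and U-statistics of order $\log n$, so it serves mainly to establish what is attainable. Finally, when $\alpha+\beta\le(d+1)/2$, the bounds determine the exponent but differ by a subpolynomial factor.

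# Supporting Information

Constants depend only on the fixed constants in the assumptions. We omit the subscript $a$ when the arm is fixed, and write $K(s\mid u)=S(s-\mid u)G(s\mid u)$.

## S1 Identification and first-order theory

By the definition of $Z_\pm$, $w(v,x)$ is the integral of $\delta(\cdot\mid x)$ over
$$[v\vee\kappa,\ (v+\kappa)\wedge1]\ \cup\ [(v-\kappa)\vee0,\ v\wedge(1-\kappa)].\tag{S1}$$
This set has length $2\min(v,1-v,\kappa)$. Hence $w\asymp\min(v,1-v)$ and $w$ is uniformly Lipschitz in $v$. The same holds for $\hat w$. In particular $\theta_\bullet\gtrsim1$.

**Proof of Lemma 1.** By (A1)–(A3),
$$m_1(\cdot\mid z,x)=\mathbb P(V\le z,Y^1\in\cdot\mid x),\qquad m_0(\cdot\mid z,x)=\mathbb P(V>z,Y^0\in\cdot\mid x).$$
Therefore
$$m_a(\cdot\mid z,x)=m_a(\cdot\mid0,x)+(2a-1)\int_0^zp(v\mid x)H_a(\cdot\mid v,x)\,dv.\tag{S2}$$
Since $\delta>0$, the left side is determined by $\mathbb P$. Differentiating on a countable determining class of sets identifies $p$ and $H_a$ almost everywhere; this is the meaning of $\partial m_a$.

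By (A4), $H(\tilde T\ge s\mid u)=K(s\mid u)$ and $H(\tilde T\in ds,R=1\mid u)=K(s\mid u)\,d\Lambda(s\mid u)$. This gives the product-limit formula. Finally, $\{A^{Z_+}>A^{Z_-}\}=\{Z_-<V\le Z_+\}$, and (A3) gives the formula for $\psi$. ∎

**Lemma S1.** *For admissible $\chi$,*
$$\mathbb P\hat\ell_a(\chi)-L_a(\chi)=(2a-1)\,\mathbb E\int_0^1\Big\langle\Big(w-\frac{\delta}{\hat\delta}\hat w\Big)\partial\chi+\Big(\partial w-\frac{\delta}{\hat\delta}\partial\hat w\Big)\chi,\ m_a-\hat m_a\Big\rangle dv .$$
*Its absolute value is at most a constant times each of*
$$\|\hat\delta-\delta\|\,\|\hat m_a-m_a\|\sup(|\chi|+|\partial\chi|)\qquad\text{and}\qquad e_n\,\mathbb E\int_0^1\sup_y(|\chi|+w|\partial\chi|)\,dv .$$

*Proof.* The weight $w$ vanishes at $v=0$ and $v=1$. So (S2) and Fubini's theorem give
$$L_a(\chi)=-(2a-1)\,\mathbb E\int\langle\partial(w\chi),m_a\rangle\,dv.$$
Next, $w$ is the conditional distribution function of $Z_-$ minus that of $Z_+$. For bounded $f$ it follows that
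$$\mathbb E\{f(Z_+)-f(Z_-)\mid X\}=-\int f\,\partial w\,dv,\qquad \mathbb E\Big\{\int_{Z_-}^{Z_+}f\,dv\,\Big|\,X\Big\}=\int fw\,dv .$$
At the estimated nuisance functions, the first line in the brackets of (1) thus has mean $-\mathbb E\int\langle\partial(w\chi),\hat m_a\rangle dv$. The second line has mean $-\mathbb E\int(\delta/\hat\delta)\langle\partial(\hat w\chi),m_a-\hat m_a\rangle dv$. This proves the identity.

By (S1), $\|\hat w-w\|+\|\partial\hat w-\partial w\|\lesssim\|\hat\delta-\delta\|$. Pointwise, $|\hat w-w|\lesssim w\|\hat\delta-\delta\|_\infty$ and $|\partial\hat w-\partial w|\lesssim\|\hat\delta-\delta\|_\infty$. The two bounds follow. ∎

Put $\mu_s=S(t\mid u)/S(s\mid u)$ and $\gamma_s=1/G(s\mid u)$, so that $d\mu_s=\mu_s\,d\Lambda(s)$. Let $\tilde\mu$ be right-continuous and of bounded variation with $\tilde\mu_t=1$, and let $\tilde\gamma$ be bounded. Define
$$g[\tilde\mu,\tilde\gamma](y)=\tilde\mu_0+\int\tilde\gamma_s\{\mathbb I(\tilde t\ge s)\,d\tilde\mu_s-\tilde\mu_s\,dN_y(s)\}.$$
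Then (2) equals $g[\mu,\gamma]$. The next identity is the standard censoring remainder.

**Lemma S2.** *At each $u$,*
$$\int g[\tilde\mu,\tilde\gamma]\,dH-S(t)=\int(\tilde\gamma_s-\gamma_s)K(s)\{d\tilde\mu_s-\tilde\mu_s\,d\Lambda(s)\}.$$

*Proof.* The mean of $g[\tilde\mu,\tilde\gamma]$ is $\tilde\mu_0+\int\tilde\gamma K(d\tilde\mu-\tilde\mu\,d\Lambda)$. Since $\gamma_sK(s)=S(s-)$, we have $\gamma K(d\tilde\mu-\tilde\mu\,d\Lambda)=d(S\tilde\mu)$. This integrates to $S(t)-\tilde\mu_0$. ∎

**Proof of Theorem 2.** Write
$$\mathbb P_n\hat\ell(\hat g)-\theta=(\mathbb P_n-\mathbb P)\hat\ell(\hat g)+\{\mathbb P\hat\ell(\hat g)-L(\hat g)\}+\{L(\hat g)-\theta\}.$$
The first term is a centered mean of bounded variables. The second is $O(\mathcal R_n)$ by Lemma S1. The third is $O(\mathcal R_n)$ by Lemma S2 and Cauchy–Schwarz, because $d\hat\mu-\hat\mu\,d\Lambda=\hat\mu\,d(\hat\Lambda-\Lambda)$. The denominator is handled in the same way, using $L_1(1)=\theta_\bullet$.

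Since $\theta_\bullet\gtrsim1$, the error of the truncated ratio is at most a constant times the sum of the three errors. This proves the rate. Under $L_2$ convergence, the first term equals $(\mathbb P_n-\mathbb P)\ell(g)+o_{\mathbb P}(n^{-1/2})$, and the delta method gives the expansion. ∎

**Proof of Theorem 1.** *Paths.* Multiply the laws of $(X,Z)$, of $V$ given $X$, and of $Y^a$ given $(V,X)$ by $1+\eta k$, $1+\eta k_\bullet$ and $1+\eta k_a$ respectively. Each of $k,k_\bullet,k_a$ is bounded and centered under the law it multiplies.

Any law $H$ of a follow-up record can be generated by independent failure and censoring times (Tsiatis, 1975). With ties, take the hazards $H(ds,1)/H(\tilde T\ge s)$ and $H(ds,0)/\{H(\tilde T\ge s)-H(\{s\},1)\}$. So for small $\eta$ these paths satisfy (A1)–(A5), with $\epsilon/2$ in place of $\epsilon$. Their scores are $\mathbb E\{k+k_\bullet+k_A(V,X,Y)\mid O\}$.

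*Derivative.* Along such a path, $\delta$, $m_a$, $\Lambda_a$ and $G_a=K_a/S_a(\cdot-)$ change by $O(\eta)$, uniformly in $u$ and in the norms of Section 4. Apply Lemmas S1 and S2 under $\mathbb P_\eta$, using the nuisance functions of $\mathbb P$ as estimates. This gives
$$\theta_a(\eta)=\mathbb P_\eta\ell_a(g_a)+O(\eta^2),\qquad\theta_\bullet(\eta)=\mathbb P_\eta\ell_1(1)+O(\eta^2).$$
By the quotient rule, IF is a gradient of $\psi$.

*Efficiency.* It suffices to show that the scores are dense among mean-zero functions in $L_2(\mathbb P)$. Let such a function $f$ be orthogonal to all scores, and write $f_a(x,z,y)$ for its value when $A=a$. Varying $k$ gives $\mathbb E(f\mid X,Z)=0$.

Varying $k_1$ shows that $\int_v^1f_1(x,z,y)\delta(z\mid x)\,dz$ is almost surely constant in $y$, for almost every $(v,x)$. The null sets in $y$ do not depend on $v$, so we may apply Fubini's theorem and differentiate in $v$. Thus $f_1$ does not depend on $y$. The same argument applies to $f_0$.

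Varying $k_\bullet$ now shows that $\int_v^1f_1\delta\,dz+\int_0^vf_0\delta\,dz$ is constant in $v$. Hence $f_1=f_0$. So $f$ is a function of $(X,Z)$ and must vanish. ∎

**Proof of Proposition 1.** The numerator of $\psi^{\rm obs}$ is $\sum_a\mathbb E\int w\,\partial(\pi_a\bar\mu_a)\,dv$. By Lemma 1, the numerator of $\psi$ is $\sum_a\mathbb E\int w\,S_a\,\partial\pi_a\,dv$, where
$$S_a=\frac{\partial(\pi_a\bar\omega_a\bar\mu_a)}{\partial(\pi_a\bar\omega_a)}=\bar\mu_a+\frac{\pi_a\bar\omega_a\,\partial\bar\mu_a}{\partial(\pi_a\bar\omega_a)}.$$
Subtract, and use $\partial(\pi_a\bar\omega_a)-\bar\omega_a\partial\pi_a=\pi_a\partial\bar\omega_a$. ∎

## S2 Proof of the upper bound

Let $Q_q\subset[0,1]^D$ be the support of $\phi_q$, let $f_X$ be the density of $X$, and put $\nu_q(du)=\tau_q^{-1}\phi_q\,w\,p\,f_X\,du$. Then $F_q(ds)=F_q'(s)\varrho(ds)$, and
$$\Gamma_q(s)=\int b_qb_q^\top K(s\mid u)\,d\nu_q,\qquad F_q'(s)=\int b_qb_q^\top K(s\mid u)\lambda(s\mid u)\,d\nu_q .$$
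Also $\theta=\sum_q\tau_q\int S(t\mid u)\,d\nu_q$ and $\sum_q\tau_q\lesssim1$.

For a real or complex pair $M=(\Gamma,F)$, let $\|M\|$ be the larger of $\sup_s|\Gamma(s)|$ and the total variation of $F$. Here $|\cdot|$ is the operator norm. Write $\bar M_q=\mathbb E\hat M_q(O)$.

**Lemma S3 (Local moments).** *There are constants $0<c_1<c_2$ such that every $M_q$ belongs to*
$$\mathcal M=\{(\Gamma,F):\ \text{each }\Gamma(s)\text{ is real symmetric with eigenvalues in }[c_1,c_2],\ \|(\Gamma,F)\|\le c_2\}.$$
*Moreover $\|\bar M_q-M_q\|\lesssim e_n/h$, and $\|\hat M_q(O)\|\le U_q$ for variables $U_q=U_q(O)$ satisfying*
$$U_q\lesssim h^{-D-1},\qquad\mathbb EU_q\lesssim h^{-1},\qquad\sum_q\tau_qU_q\lesssim h^{-1}.\tag{S3}$$

*Proof.* On $Q_q$ we have $w,\hat w\lesssim\tau_qh^{-D}$, so $\nu_q$ has bounded mass. The set $Q_q$ contains a cube of side $h/4$ on which $h/4\le|u_i-q_i|\le h/2$ for all $i$. On that cube $\phi_q\ge2^{-D}$ and $w\gtrsim\tau_qh^{-D}$, so $\nu_q$ has density at least a constant times $h^{-D}$. Since $K\ge\epsilon^2$ and the monomials are linearly independent, $M_q\in\mathcal M$.

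Next, $\chi_q$ vanishes outside $Q_q$, with $\|\chi_q\|\lesssim\tau_q^{-1}$ and $\|\partial\chi_q\|\lesssim(\tau_qh)^{-1}$. Because $\tau_q\ge h^{D+1}$,
$$\|\chi_q\|+(w+\hat w)\|\partial\chi_q\|\lesssim h^{-D-1}.$$
Taking norms inside the integral in Lemma S1 gives the bound on $\bar M_q-M_q$. By (1), we may take
$$U_q=Ch^{-D-1}\sum_{z\in\{Z_-,Z,Z_+\}}\mathbb I\{(z,X)\in Q_q\}+\frac{C}{\tau_qh}\int_{Z_-}^{Z_+}\mathbb I\{(v,X)\in Q_q\}\,dv .$$
The three pairs $(z,X)$ have bounded densities. The last integral is at most $2h$ and has mean $\int_{Q_q}wf_X\lesssim\tau_q$. Each point lies in at most $3^D$ of the sets $Q_q$. These facts give (S3). ∎

**Lemma S4 (Power series).** *There are $\zeta>1$ and $C$ such that, for $M$ within distance $c_1/4$ of $\mathcal M$ and all $J,k\ge1$,*
$$\|\mathrm D^k\Psi(M)\|+\|\mathrm D^k\Psi_J(M)\|\le C^kk!,\qquad|(\Psi-\Psi_J)(M)|+\|\mathrm D(\Psi-\Psi_J)(M)\|\le C\zeta^{-J}.$$

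*Proof.* The product integral in (3) equals its Peano series (Gill and Johansen, 1990),
$$\sum_{k\ge0}(-1)^k\int_{s_1<\dots<s_k}\Gamma(s_1)^{-1}F(ds_1)\cdots\Gamma(s_k)^{-1}F(ds_k).$$
Put $E=I-\Gamma/c_2$, substitute $\Gamma^{-1}=c_2^{-1}\sum_iE^i$, and collect terms by degree in $(E,F)$. This defines $\mathcal A_j$ as a finite sum of iterated integrals.

Suppose $\sup_s|E(s)|\le x$ and $F$ has total variation at most $y$. Whenever $\zeta x<1$,
$$\sum_j\zeta^j\,|\mathcal A_j[M-M^\circ,\dots,M-M^\circ]|\le c_2(1+\zeta x)\exp\Big\{\frac{\zeta y}{c_2(1-\zeta x)}\Big\}.$$
Within complex distance $c_1/2$ of $\mathcal M$, we may take $x=1-c_1/(2c_2)$, $y=2c_2$ and a fixed $\zeta\in(1,1/x)$. There $|\Psi|,|\Psi_J|\le C$ and $|\Psi-\Psi_J|\le C\zeta^{-J}$.

For directions $\dot M_1,\dots,\dot M_k$ of norm one, apply Cauchy's inequality to these functions at $M+\sum_iz_i\dot M_i$, on the polydisc $|z_i|\le c_1/(4k)$. The derivative bounds follow because $k^k\le3^kk!$. ∎

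The next lemma has two roles. It shows that the approximation error is a product. It also shows that the local gradients fit together, so that their large derivatives cancel across neighboring cells.

**Lemma S5 (Approximation).**

*(i) $|\sum_q\tau_q\Psi(M_q)-\theta|\lesssim h^{\alpha+\beta}$.*

*(ii) The function $\chi^*(u,y)=\sum_q\tau_q\mathrm D\Psi(M_q)[\chi_q(u,y)]$ satisfies*
$$|\chi^*-g|\lesssim h^{\alpha\wedge\beta},\qquad|\partial\chi^*|\lesssim1+h^{\alpha\wedge\beta-1}.$$
*If $\alpha\wedge\beta>1$, then $\partial\chi^*\to\partial g$ uniformly as $h\to0$.*

*Proof.* Fix $q$ and omit it from the notation. Define
$$\xi_s=\prod_{(s,t]}(I-\Gamma^{-1}dF)\,e,\qquad\eta_s^\top=e^\top\Gamma(0)\prod_{(0,s)}(I-\Gamma^{-1}dF)\,\Gamma(s)^{-1},$$
and put $\tilde\mu_s=b^\top\xi_s$ and $\tilde\gamma_s=b^\top\eta_s$. The backward and forward equations for product integrals give
$$\xi_s=e-\int_{(s,t]}\Gamma^{-1}F'\xi\,d\varrho,\qquad\Gamma(s)\eta_s=\Gamma(0)e-\int_{(0,s)}F'\eta\,d\varrho.\tag{S4}$$

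*Approximation of $\mu$.* The Peano series and the inequality $\|f_1f_2\|_{C^\alpha}\lesssim\|f_1\|_{C^\alpha}\|f_2\|_{C^\alpha}$ show that $\mu_s$ and $\mu_s\lambda(s\mid\cdot)$ are bounded in $C^\alpha$. Let $b^\top\xi_s^*$ and $b^\top\xi_s^{**}$ be their Taylor polynomials at $q$ of degree $\lceil\alpha\rceil-1$. Their errors on $Q_q$ are $O(h^\alpha)$.

Since $\mu_s=1-\int_{(s,t]}\mu\lambda\,d\varrho$, we have $\xi_s^*=e-\int_{(s,t]}\xi^{**}d\varrho$. Also
$$\Gamma\xi^{**}-F'\xi^*=\int bK\,(b^\top\xi^{**}-\lambda\,b^\top\xi^*)\,d\nu=O(h^\alpha).$$
Consequently
$$\xi_s-\xi_s^*=-\int_{(s,t]}\{\Gamma^{-1}F'(\xi-\xi^*)+O(h^\alpha)\}\,d\varrho .$$
The interval excludes $s$, so Gronwall's inequality applies even if $\varrho$ has atoms. It gives, on $Q_q$,
$$|\tilde\mu_s-\mu_s|\lesssim h^\alpha,\qquad|d(\tilde\mu_s-\mu_s)|\lesssim h^\alpha\varrho(ds).\tag{S5}$$

*Approximation of $\gamma$.* The function $\gamma_s$ is bounded in $C^\beta$, and
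$$K(s)\gamma_s=S(s-)=1-\int_{(0,s)}K\lambda\gamma\,d\varrho.$$
Multiply by $b$ and integrate against $\nu$, noting that $\Gamma(0)e=\int b\,d\nu$. The Taylor coefficients of $\gamma_s$ then satisfy the second equation of (S4) up to $O(h^\beta)$. Gronwall's inequality gives, on $Q_q$,
$$|\tilde\gamma_s-\gamma_s|\lesssim h^\beta.\tag{S6}$$

*Part (i).* The first equation of (S4) says that $\int bK(d\tilde\mu-\tilde\mu\,d\Lambda)\,d\nu=0$ as a measure in time. Let $g_q=g[\tilde\mu,\tilde\gamma]$. Since $\tilde\gamma_s$ is a linear combination of the entries of $b$,
$$\iint g_q\,dH\,d\nu=\int\tilde\mu_0\,d\nu=\Psi(M_q).$$
Lemma S2, (S5) and (S6) give $\Psi(M_q)-\int S(t\mid u)\,d\nu=O(h^{\alpha+\beta})$. Sum over $q$ with weights $\tau_q$.

*Part (ii).* Differentiating the Peano series gives
$$\mathrm D\Psi(M_q)[\dot\Gamma,\dot F]=e^\top\dot\Gamma(0)\xi_0+\int\eta_s^\top\{\dot\Gamma(s)\,d\xi_s-\dot F(ds)\,\xi_s\}.$$
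Hence $\chi^*=\sum_q\phi_qg_q$. By (S5) and (S6), $|g_q-g|\lesssim h^{\alpha\wedge\beta}$ on $Q_q$, which gives the first bound.

Let $\iota=\min(\alpha,\beta,2)$. The function $g(\cdot,y)$ is bounded in $C^\iota$, uniformly in $y$. Let $g_q^*$ be its Taylor polynomial at $q$ of degree $\lceil\iota\rceil-1$. Then $g_q-g_q^*$ is a polynomial in $u$ of bounded degree and of size $O(h^\iota)$ on $Q_q$. By equivalence of norms after rescaling, its derivative is $O(h^{\iota-1})$ there.

Since $\sum_q\partial\phi_q=0$,
$$\partial\chi^*=\sum_q(\partial\phi_q)(g_q-g)+\sum_q\phi_q\,\partial g_q=\sum_q\phi_q\,\partial g_q^*+O(h^{\iota-1}).$$
If $\iota\le1$, then $\partial g_q^*=0$. If $\iota>1$, then $\partial g_q^*=\partial g+O(h^{\iota-1})$ on $Q_q$. Both remaining claims follow. ∎

**Proof of Theorem 3.** Choose $C_1$ so that $\zeta^{-J}\le1/n$. Put $A_h=1+h^{\alpha\wedge\beta-1}$. For large $n$ we have $h\ge n^{-1/3}$, so $e_n/h\to0$ and Lemma S4 applies on the segment from $M_q$ to $\bar M_q$. The forms $\mathcal A_j$ are iterated integrals, so expectations can be taken inside each argument.

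*Bias.* By independence, $\mathbb E\hat\theta=\sum_q\tau_q\Psi_J(\bar M_q)$. Replace $\Psi_J$ by $\Psi$ and expand around $M_q$. The linear terms sum to $\mathbb P\hat\ell(\chi^*)-L(\chi^*)$. Lemmas S1 and S3–S5 give
$$|\mathbb E\hat\theta-\theta|\lesssim h^{\alpha+\beta}+e_nA_h+e_n^2h^{-2}+n^{-1}.\tag{S7}$$

*Hoeffding decomposition.* Recentering every argument at $\bar M_q$ gives $\hat\theta-\mathbb E\hat\theta=\sum_{k=1}^JW_k$, where
$$W_k=\mathbb U_n\sum_q\frac{\tau_q}{k!}\,\mathrm D^k\Psi_J(\bar M_q)[\hat M_q(O_1)-\bar M_q,\dots,\hat M_q(O_k)-\bar M_q].$$
The kernels are symmetric and completely degenerate, so the $W_k$ are orthogonal.

*Linear term.* By Lemma S4, $\|\mathrm D\Psi_J(\bar M_q)-\mathrm D\Psi(M_q)\|\lesssim n^{-1/2}h^{-1}$. With (S3), this gives
$$W_1=(\mathbb P_n-\mathbb P)\hat\ell(\chi^*)+O_{L_2}(n^{-1}h^{-2}).\tag{S8}$$
By (1) and Lemma S5, $|\hat\ell(\chi^*)|\lesssim A_h$.

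*Higher terms.* Centering in each argument is an orthogonal projection in $L_2(\mathbb P^k)$. The uncentered kernel of $W_k$ is bounded by $C^k\sum_q\tau_q\prod_{i\le k}U_q(O_i)$. By (S3), $\mathbb EU_qU_{q'}\lesssim h^{-D-2}$ for all $q,q'$. Therefore
$$\sum_{q,q'}\tau_q\tau_{q'}(\mathbb EU_qU_{q'})^k\le(Ch^{-D-2})^{k-1}\,\mathbb E\Big(\sum_q\tau_qU_q\Big)^2\le h^D(C'h^{-D-2})^k.$$
Using $\binom nk^{-1}\le(k/n)^k$, we obtain
$$\mathbb EW_k^2\le h^D\Big(\frac{C''k}{nh^{D+2}}\Big)^k.$$
Our bandwidth satisfies $nh^{D+2}\ge C_2\log n$. Choose $C_2$ so that $C''J/(nh^{D+2})\le1/2$. Then
$$\sum_{k=2}^J\mathbb EW_k^2\lesssim\frac{h^D}{(nh^{D+2})^2}\sum_{k\ge2}k^22^{-k}\lesssim n^{-2}h^{-(d+5)}.\tag{S9}$$

*Conclusion.* By (S7)–(S9),
$$\hat\theta-\theta=(\mathbb P_n-\mathbb P)\hat\ell(\chi^*)+O_{L_2}\big(h^{\alpha+\beta}+n^{-1}h^{-(d+5)/2}+e_nA_h\big).$$
The choice of $h$ ensures that $n^{-1/2}h^{\alpha\wedge\beta-1}\le h^{\alpha+\beta}$ and $n^{-1}h^{-(d+5)/2}\le h^{\alpha+\beta}$. The total error is thus $O_{L_2}(n^{-1/2}+h^{\alpha+\beta})$. The denominator has error $O_{L_2}(n^{-1/2})$ by Lemma S1. The ratio bound used for Theorem 2 now proves (i).

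Under the conditions of (ii), $h^{\alpha+\beta}=o(n^{-1/2})$ and $A_h=O(1)$. Lemma S5 gives $\hat\ell(\chi^*)-\hat\ell(g)\to0$ uniformly. Hence $\hat\theta-\theta=(\mathbb P_n-\mathbb P)\ell(g)+o_{\mathbb P}(n^{-1/2})$. The denominator has the corresponding expansion, and the delta method proves (ii). ∎

## S3 Proof of the lower bound

We combine correlated random signs, as in Robins et al. (2009), with moment matching, as in Lepski et al. (1999). The perturbations are chosen so that the observed density is exactly linear in their parameters.

**The family.** Let $(Z,X)$ be uniform. Given $X$, let $V$ have mass $1/4$ at each of $\pm\infty$ and density $p$ on $(0,1]$. Given $(V,X)$, let $T^a\in\{t,2t\}$ and $C^a\in\{0,2t\}$, $a=0,1$, be independent. For $u\in[0,1]^D$, put
$$\mu(u)=\mathbb P(T^1=2t\mid u),\qquad\omega(u)=\mathbb P(C^1=2t\mid u).$$
The corresponding probabilities equal $1/2$ in arm 0 and at $V=\pm\infty$. Thus $\varrho$ is the point mass at $t$, $\lambda_1=1-\mu$ and $G_1=\omega$. Let $\mathbb P_0$ be the law with $p=\mu=\omega=1/2$.

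Place a number of order $h^{-D}$ of disjoint cubes of side $h$ in $[\kappa,1-\kappa]\times[0,1]^d$, where $w=2\kappa$. Fix a smooth function $\Theta\not\equiv0$, supported in the interior of $[0,1/2]\times[0,1]^d$ and odd under $v\mapsto1/2-v$. On the unit cube, let $\Upsilon=1$ for $v\le1/2$ and $\Upsilon=-1$ otherwise. Both functions integrate to zero in $v$. Write $\Theta_Q$ and $\Upsilon_Q$ for their rescalings to a cube $Q$.

Give each cube a parameter $\sigma=(\sigma_0,\sigma_1,\sigma_2)\in[-\frac12,\frac12]\times\{\pm1\}^2$. On that cube set
$$2p=1+\sigma_0\Upsilon_Q,\qquad2p\omega=p+\sigma_2h^\beta\Theta_Q,\qquad2p\omega\mu=p\omega+\sigma_1h^\alpha\Theta_Q.\tag{S10}$$
Outside the cubes, keep the values of $\mathbb P_0$. Since $\Upsilon=1$ on the support of $\Theta$,
$$\omega=\frac12+\frac{\sigma_2h^\beta\Theta_Q}{1+\sigma_0},\qquad\mu=\frac12+\frac{\sigma_1h^\alpha\Theta_Q}{(1+\sigma_0)\,\omega}.$$
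So $\omega-1/2$ and $\mu-1/2$ are sums of disjoint bumps of width $h$, with heights of order $h^\beta$ and $h^\alpha$. After multiplying $\Theta$ by a small constant, the rescaled bumps have uniformly small derivatives up to order $\lceil\alpha\vee\beta\rceil$. All these laws then belong to $\mathcal P(\alpha,\beta)$.

**The observed law.** The three masses of $pH_1$ are $p-p\omega$, $p\omega-p\omega\mu$ and $p\omega\mu$. Those of $pH_0$ are fixed multiples of $p$. By (S10), all are affine in $\sigma$, and their perturbations integrate to zero in $v$ across each cube.

Under $\mathbb P_0$, every mass of $m_a$ is at least $1/16$. So (S2) shows that $d\mathbb P/d\mathbb P_0$ equals 1 when $(Z,X)$ lies outside the cubes. When $(Z,X)\in Q$, it equals $1+f_\sigma$, where
$$f_\sigma=\sigma_0f_0+\sigma_1f_1+\sigma_2f_2,\qquad|f_0|\lesssim h,\quad|f_1|\lesssim h^{\alpha+1},\quad|f_2|\lesssim h^{\beta+1}.\tag{S11}$$
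The $f_i$ do not depend on $\sigma$, and they have conditional mean zero given $(Z,X)$ under $\mathbb P_0$.

**The effect.** We have $\theta_\bullet=\kappa(1-\kappa)$ and $\theta_1-\theta_0=\int wp(\mu-\frac12)$. Also $2p(\mu-\frac12)=\sigma_1h^\alpha\Theta_Q/\omega$ on $Q$. Expand $1/\omega$ in a geometric series, and note that odd powers of $\Theta$ integrate to zero. This gives
$$\psi=-\frac{h^{\alpha+\beta+D}}{1-\kappa}\sum_Q\sigma_1^Q\sigma_2^Q\,\mathcal F(\sigma_0^Q),\qquad\mathcal F(x)=\sum_{i\ge0}\frac{4^{i+1}h^{2i\beta}\int\Theta^{2i+2}}{(1+x)^{2i+1}}.\tag{S12}$$
On $[-\frac12,\frac12]$ we have $\mathcal F\asymp1$. All coefficients in the series are positive, so its first term gives $(-1)^k\mathcal F^{(k)}\gtrsim k!\,(2/3)^k$.

**The terms $n^{-1/2}$ and $n^{-r_1}$.** For the first, take $p=\omega=1/2$ and compare $\mu\equiv1/2\pm cn^{-1/2}$.

For the second, take $\sigma_0=0$. If $\beta\ge\alpha$, compare $(\sigma_1,\sigma_2)=(1,1)$ in all cubes with $(1,-1)$ in all cubes. Otherwise compare $(1,1)$ with $(-1,1)$. By (S11), the one-observation $\chi^2$ divergence is $O(h^{2+2(\alpha\vee\beta)})$. By (S12), the effects differ by order $h^{\alpha+\beta}$. Take $h=cn^{-1/(2+2(\alpha\vee\beta))}$. Le Cam's two-point bound gives both terms.

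**Two priors.** Fix an integer $k\ge0$. Independently in each cube, draw $\mathsf B\sim\mathrm{Binomial}(k,1/2)$ and an independent uniform sign $\sigma_1$. Set
$$\sigma_0=\mathsf B/k-1/2,\qquad\sigma_2=\pm(-1)^{\mathsf B}\sigma_1,$$
with $\sigma_0=0$ when $k=0$. The two choices of sign define laws $\Pi_\pm$ for $\sigma$, both with mean zero.

For $k\ge1$, $\mathbb E\{(-1)^{\mathsf B}f(\sigma_0)\}$ is $(-2)^{-k}$ times a $k$th finite difference of $f$ with step $1/k$. It therefore vanishes for polynomials of degree below $k$. By the mean value theorem for finite differences,
$$\mathbb E\{(-1)^{\mathsf B}\mathcal F(\sigma_0)\}\gtrsim(2k)^{-k}k!\,(2/3)^k\ge9^{-k}.$$
The final bound also holds for $k=0$. By (S12), $\psi$ has prior mean $\mp\Delta$, where
$$\Delta\gtrsim9^{-k}h^{\alpha+\beta},\qquad\operatorname{Var}(\psi)\lesssim h^{2(\alpha+\beta)+D}.\tag{S13}$$

**Distance between the mixtures.** Let the sample size be Poisson with mean $2n$. The data in different cubes are then independent under each mixture. Put $\rho=Ch$ if $k\ge1$ and $\rho=Ch^{1+\alpha\wedge\beta}$ if $k=0$, so that $|f_\sigma|\le\rho\le1/2$ for small $h$. Suppose that
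$$nh^D\rho^2\lesssim1.\tag{S14}$$

Consider one cube, containing $\mathsf N$ observations. Its likelihood ratio relative to $\mathbb P_0$ is $\mathcal L_\sigma=\prod_i\{1+f_\sigma(O_i)\}$. Put $\mathcal L_\pm=\int\mathcal L_\sigma\,d\Pi_\pm$. Jensen's inequality, the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\int f_\sigma\,d\Pi_-=0$ give $\mathcal L_-\ge\exp(-\rho^2\mathsf N)$.

Let $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ denote the inner product and norm of $L_2(\mathbb P_0)$ restricted to the cube, and of its tensor powers. The Poisson product formula gives
$$\mathbb E_0\big(e^{\rho^2\mathsf N}\mathcal L_\sigma\mathcal L_{\sigma'}\big)=\exp\{2nh^D(e^{\rho^2}-1)\}\,\exp\{2ne^{\rho^2}\langle f_\sigma,f_{\sigma'}\rangle_0\}.$$
The first factor is bounded by (S14). Expanding the second factor, we obtain
$$\mathbb E_0\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_-}\lesssim\sum_{j\ge0}\frac{(3n)^j}{j!}\Big\|\int f_\sigma^{\otimes j}\,d(\Pi_+-\Pi_-)\Big\|_0^2.\tag{S15}$$

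A monomial $\sigma_0^{i_0}\sigma_1^{i_1}\sigma_2^{i_2}$ has the same mean under both priors unless $i_1$ and $i_2$ are odd and $i_0\ge k$. So the terms of (S15) with $j<k+2$ vanish. In the remaining terms, every surviving tensor contains both $f_1$ and $f_2$. The norm in (S15) is therefore at most
$$2j^2\|f_1\|_0\|f_2\|_0\,(Ch^{D/2}\rho)^{j-2}.$$
By (S11), $\|f_1\|_0^2\|f_2\|_0^2\lesssim h^{2D+4+2(\alpha+\beta)}$. Summing over $j$ with (S14), and then over cubes, bounds the sum of the $\chi^2$ divergences by
$$\Xi=Cn^2h^{2(\alpha+\beta)+d+5}\,(Cnh^D\rho^2)^k,\tag{S16}$$
where $C$ does not depend on $k$. The $\chi^2$ divergence between the full Poisson mixtures is at most $\exp(\Xi)-1$.

The Poisson sample contains at least $n$ observations with probability tending to one. So if $\Xi$ is small, the two mixtures for $n$ observations are within total variation distance $1/2$. Suppose also that $81^kh^D\to0$. By (S13) and Chebyshev's inequality, $\psi$ then lies within $\Delta/2$ of $\mp\Delta$ with prior probability tending to one. Testing between the priors with the sign of an estimator shows that the minimax risk is at least a constant times $\Delta$.

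**The term $n^{-r_2}$.** We may assume $r_2\le r_1$, which is equivalent to $2|\alpha-\beta|\le D$. Take $k=0$ and $h=cn^{-2/(2(\alpha+\beta)+d+5)}$. The inequality $2|\alpha-\beta|\le D$ implies $nh^{D+2+2(\alpha\wedge\beta)}\le1$, so (S14) holds. By (S16), $\Xi$ is small when $c$ is small. Finally, $\Delta\gtrsim n^{-r_2}$.

**The term with exponent $r_3$.** Choose $h$ so that $nh^{d+3}=\exp(-\sqrt{\log n})$, and let $k=\lceil3\sqrt{\log n}\,\rceil$. Then (S14) holds and $81^kh^D\to0$. Moreover,
$$\Xi\lesssim n^2\{C\exp(-\sqrt{\log n})\}^k\to0 .$$
By (S13), $\Delta\gtrsim n^{-r_3}\exp(-C\sqrt{\log n})$. This completes the proof of Theorem 4. ∎
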